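\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximation of smooth flows by one-dimensional mean-field equations and chaotic optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional stochastic differential equations with additive noise, whose drift depends on the law only through the mean and is affine in it. We prove that every smooth flow on a closed manifold, after an arbitrarily small $C^r$ perturbation and a constant rescaling of time, is the evolution of the law of such an equation on a locally attracting invariant manifold. In particular, Anosov attractors of every dimension $k\geq3$ occur for open sets of coefficients. We then consider the relaxed control of an Ornstein--Uhlenbeck process started at a deterministic point, with the mean entering the running cost only. For a suitably designed time-independent cost, quadratic in the action, the optimal relaxed control is unique, and the law of the optimal state is asymptotic to any chosen orbit of the perturbed flow.
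\end{abstract}

\textbf{Key words}: McKean--Vlasov equation; relaxed control; invariant manifold; realization of vector fields; Hermite expansion; chaos.

\textbf{MSC 2020 subject classifications}: 60H10, 93E20, 37L25, 35Q84.

\section{Introduction}

This paper is about the long-time behavior of mean-field stochastic differential equations (MFSDE) in which a real state interacts with its own expectation. For systems of this type, Bahlali, Mezerdi and Mezerdi \cite{BMM} study the existence of optimal relaxed controls and necessary conditions for optimality. They work in dimension one to simplify the notation. We ask whether this restriction also limits what the state, and in particular an optimal state, can do. There are reasons to expect that it does. In $\R^n$, the mean of $dX_t=(F(E(X_t))+E(X_t)-X_t)dt+dW_t$ follows an arbitrary vector field $F$, but on the line the same device gives a monotone mean. The basic scalar model, a potential force plus a constant multiple of the mean \cite{Daw}, has a decreasing free energy. Time-periodic laws were found by Scheutzow \cite{Sch}. Lu\c{c}on and Poquet \cite{LP} obtain oscillations by a slow--fast reduction to an equation for the mean, whose dimension is that of the state. In discrete time, complicated macroscopic dynamics of mean-field coupled maps are studied in \cite{Wor}.

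Our first aim is to show that one state variable and one mean already produce dynamics of any finite dimension. We prove that the equations
\begin{equation}\label{affine}
dX_t=\big(-X_t+b_0(X_t)+b_1(X_t)E(X_t)\big)dt+\sqrt2\,dW_t,\qquad b_0,b_1\in C_c^\infty(\R),
\end{equation}
realize a $C^r$-dense set of flows on every closed manifold, up to a constant time change, on locally attracting invariant manifolds of laws. The mean approximates a small multiple of any prescribed observable. The function $b_0$ can be taken arbitrarily small, whereas $b_1$ is large in our construction. To our knowledge, this is the first such result for a scalar diffusion interacting through its mean alone. Realization theorems are known for parabolic equations, by Fiedler and Pol\'a\v{c}ik \cite{FP} and Pol\'a\v{c}ik \cite{Pol}, whose center manifold strategy we follow, and for the Euler equations on manifolds of high dimension \cite{TdL}. There, one is free to choose a nonlinear function of the unknown, or the underlying manifold. In \eqref{affine} the space is the line, and the only nonlinear operation in the forward equation is multiplication by the mean.

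The proof uses the even part of the law as a memory. In a suitable scaling, selected cumulants are linear filters of the past of the mean. Hermite moments are polynomials in these cumulants, as in the Edgeworth expansion, and the drift feeds them back into the mean. This gives linear filters with a polynomial readout, an architecture known from \cite{BC}. That feedback turns such filters into an arbitrary scalar differential equation of higher order is an idea found in \cite{MJS}.

In a second part we return to the control problem. Turnpike properties hold for linear-quadratic mean-field problems under suitable hypotheses, see e.g.\ \cite{BJ}. For costs depending on the whole law, Masoero \cite{Mas} showed that optimal laws need not approach a stationary one, see also \cite{CM}. We construct costs depending on the law only through the mean, for which the optimal law, started at a deterministic point, follows a prescribed orbit of one of the above flows. Its limit set may then be a whole Anosov attractor. The cost is built for this purpose, in the manner of Ma\~n\'e's Lagrangians \cite{Man}. Unlike in \cite{BMM}, our drift is unbounded, because of the restoring force $-x$.

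\section{Assumptions and preliminaries}

Let $W$ be a real Brownian motion on a filtered probability space. We consider the MFSDE
\begin{equation}\label{MFSDE}
dX_t=\big(-X_t+\beta(X_t,E(X_t))\big)dt+\sqrt2\,dW_t .
\end{equation}
We write $C_b^\infty$ for the bounded smooth functions with bounded derivatives of all orders. The first assumption below concerns the drift, and the second describes the dynamics to be reproduced.

\medskip
$\mathbf{(H_1)}$ $\beta(x,y)$ is a finite sum of products $\beta_i(x)\vartheta_i(y)$, where $\beta_i\in C_b^\infty(\R)$ and each $\vartheta_i$ is affine or belongs to $C_c^\infty(\R)$.

\smallskip
$\mathbf{(H_2)}$ $\Sigma$ is a compact connected smooth manifold without boundary, of positive dimension. $F$ is a smooth vector field and $g$ a smooth real function on $\Sigma$. An integer $r\geq1$ and a number $\eta>0$ are given.

\medskip
Under $\mathbf{(H_1)}$ we have $|\frac{d}{dt}E(X_t)|\leq C(1+|E(X_t)|)$, so the mean is a priori bounded on bounded intervals. The Lipschitz theory \cite{JMW} then gives a unique strong solution for every square integrable initial value.

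Let $\gamma$ be the standard Gaussian measure and $\cH=L^2(\gamma)$. Densities are always taken with respect to $\gamma$. Let $H_j$ be the monic Hermite polynomials, $\partial^*=x-\partial_x$ and $\cN=\partial^*\partial_x$. Thus
\[
\|H_j\|^2=j!,\qquad H_j'=jH_{j-1},\qquad \partial^*H_j=H_{j+1},\qquad \cN H_j=jH_j .
\]
Let $\cH_-$ be the completion of $\cH$ for the norm $\|(1+\cN)^{-1/2}\cdot\|$. The operator $\partial^*$ is bounded from $\cH$ to $\cH_-$. The forward equation of \eqref{MFSDE} is
\begin{equation}\label{FP}
\dot v=-\cN v+\partial^*\big(\beta(\cdot,\langle v,H_1\rangle)\,v\big).
\end{equation}
Its nonlinearity is smooth from $\cH$ to $\cH_-$. Hence it has unique local solutions in $\cH$, which depend continuously on the initial value and on the nonlinearity over compact time intervals \cite[Chapter 3]{Hen}. The mass $\langle v,1\rangle$ is conserved. We work in the affine space $\{\langle v,1\rangle=1\}$, without a sign condition.

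\begin{lemma}\label{law}
Assume $\mathbf{(H_1)}$, let $v$ solve \eqref{FP}, and put $y_t=\langle v_t,H_1\rangle$.

i) If $v_0$ is a probability density, then $v_t$ is the density of the solution of \eqref{MFSDE} with initial law $v_0\gamma$.

ii) If $v$ is defined and bounded on all of $\R$ and $|\beta(x,y_t)|\leq\frac12$ for all $t,x$, then every $v_t$ is a probability density.
\end{lemma}

\begin{proof}
i) Freeze $y$. Then $v_t\gamma$ solves the forward equation of the diffusion with drift $-x+\beta(x,y_t)$. Testing against solutions of the backward equation with terminal values in $C_b^\infty$ shows that $v_t\gamma$ is the law of this diffusion. Its mean is therefore $y_t$, so it solves \eqref{MFSDE}.

ii) Let $\bar v$ be a solution of mass zero of the frozen equation. The Poincar\'e inequality $\|\bar v\|\leq\|\partial_x\bar v\|$ gives
\[
\tfrac12\tfrac{d}{dt}\|\bar v\|^2\leq-\|\partial_x\bar v\|^2+\tfrac12\|\bar v\|\,\|\partial_x\bar v\|\leq-\tfrac12\|\bar v\|^2 .
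\]
So $v_t$ is the limit, as $T\to\infty$, of the solutions of the frozen equation equal to $1$ at time $-T$. These are probability densities.
\end{proof}

We shall use three classical results.

\begin{lemma}[Takens {\cite[Theorem 3]{Tak}}]\label{takens}
Let $n=2\dim\Sigma+1$. The smooth pairs $(F,g)$ for which $(g,Fg,\dots,F^{n-1}g):\Sigma\to\R^n$ is an embedding are dense for the $C^r$ topology.
\end{lemma}

\begin{lemma}[Fenichel \cite{Fen1,Fen2}; Hirsch, Pugh and Shub {\cite[Theorem 4.1]{HPS}}]\label{fenichel}
Let $q\geq1$ and let $V$ be a smooth vector field on $\R^n$, tangent to a compact submanifold $\Sigma$ without boundary. Suppose that, along $\Sigma$, the linearized flow has norm at most $Ce^{\rho|t|}$ on $T\Sigma$ for $t\in\R$, and at most $Ce^{-\rho' t}$ on $\R^n/T\Sigma$ for $t\geq0$, where $\rho'>q\rho\geq0$. Let $U'$ be a bounded open neighborhood of $\Sigma$. Then $\Sigma$ has an open neighborhood $U$ such that every field $\widehat V$ close enough to $V$ in $C^q(U')$ has the following properties.

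i) $\widehat V$ is tangent to $\jmath(\Sigma)$, where $\jmath$ is a $C^q$ embedding which tends to the inclusion in $C^q$ as $\widehat V\to V$.

ii) Forward orbits starting in $U$ stay in $U'$. There is a continuous retraction of $U$ onto $\jmath(\Sigma)$ such that the orbits of a point and of its image approach each other exponentially fast.
\end{lemma}

\begin{lemma}[Center manifold, {\cite[Section 6.1]{Hen}}, \cite{CL}]\label{center}
Let $A\geq1$ be self-adjoint on a Hilbert space $S$, and let $S_-$ be the completion of $S$ for $\|A^{-1/2}\cdot\|$. For $q,n\geq1$ there are $\delta_0,C_0>0$, depending only on $q$ and $n$, with the following property. If $\mathcal F:\R^n\times S\to\R^n$ and $\mathcal G:\R^n\times S\to S_-$ have $C_b^{q+1}$ norms at most $\delta_0$, then the system
\[
\dot z=\mathcal F(z,s),\qquad \dot s=-As+\mathcal G(z,s)
\]
has an invariant graph $\{s=\psi(z),\ z\in\R^n\}$ with $\|\psi\|_{C^q}\leq C_0$ and $\|\psi\|_{C^0}\leq C_0\|\mathcal G\|_{C^0}$. Every solution satisfies
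\[
\|s_t-\psi(z_t)\|\leq C_0e^{-t/2}\|s_0-\psi(z_0)\|.
\]
\end{lemma}

The constants do not depend on $A$, which enters only through the universal bounds $\|e^{-tA}\|\leq e^{-t}$ and $\|A^{1/2}e^{-tA}\|\leq Ct^{-1/2}e^{-3t/4}$.

\section{The realization problem}

\subsection{The rescaled state equation}

Fix an even integer $K\geq2$. For small $\lambda>0$ put
\[
L=2K+2,\qquad \eps=\lambda^L .
\]
Define exponents by
\[
\omega(j)=\min(j,K+1)\quad(j\text{ even}),\qquad \omega(j)=L-\nu(j)\quad(j\text{ odd}),
\]
where $\nu(1)=0$ and $\nu(j)=\min(j,K+2)$ for odd $j\geq3$. Let $\Lambda$ be the isomorphism of $\cH$, and of $\cH_-$, given by $\Lambda H_j=\lambda^{\omega(j)}H_j$. We write
\[
v=\Lambda c,\qquad c=\sum_{j\geq0}c_jH_j .
\]
The mass of $v$ is $c_0$ and its mean is $\eps c_1$.

Let $\chi$ be an even smooth function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The truncated polynomials
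\[
H_l^\lambda(x)=\chi\big(x/\log(1/\lambda)\big)H_l(x)
\]
are bounded, as is each of their derivatives, by a constant times a power of $\log(1/\lambda)$. We also regard them as multiplication operators.

\begin{lemma}\label{scaling}
Let $N$ and $k$ be even, with $2\leq N\leq K$ and $0\leq k\leq K$. As $\lambda\to0$,
\[
\lambda^{N}\Lambda^{-1}\partial^*H^\lambda_{N-1}\Lambda\longrightarrow S_N,
\qquad
\frac{\lambda^{L-k}}{k!}\Lambda^{-1}\partial^*H^\lambda_k\Lambda\longrightarrow T_k
\]
in the operator norm from $\cH$ to $\cH_-$, where
\[
S_Nc=\sum_{j\ \mathrm{even},\ j+N\leq K}c_jH_{j+N},\qquad T_kc=c_kH_1 .
\]
\end{lemma}

\begin{proof}
Split both spaces into finitely many orthogonal parts: the lines $\R H_j$ for $j\leq K+1$, the even tail $j\geq K+2$, and the odd tail $j\geq K+3$. On each part $\Lambda$ is a scalar. It is enough to treat each block of the operators. We write $j$ for an index of the source and $j'$ for an index of the target.

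Every block of $\partial^*H_l^\lambda$ has norm $O(\log^l(1/\lambda))$. So a block multiplied by a positive power of $\lambda$ tends to zero. Next, Gaussian tails give $\|(H_l^\lambda-H_l)H_i\|=O(\lambda^M)$ for each fixed $i$ and every $M$. Also,
\[
\langle\partial^*(H_l^\lambda c),H_{j'}\rangle=j'\langle c,H_l^\lambda H_{j'-1}\rangle .
\]
Hence the truncation can be removed, with an error $O(\lambda^M)$ for every $M$, whenever the source or the target is a line. Without truncation, the product formula for Hermite polynomials shows that the entry from $j$ to $j'$ vanishes unless
\begin{equation}\label{band}
|j-l|\leq j'-1\leq j+l .
\end{equation}
We may thus assume \eqref{band} in these blocks. We shall not use it between two tails.

\emph{The first operator.} It preserves parity, and its blocks carry the power $N+\omega(j)-\omega(j')$ of $\lambda$. Here \eqref{band} gives $j'\leq j+N$ and $j\leq j'+N-2$.

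Let $j,j'$ be even. If $j$ is in the tail, the power is at least $N$. If $j\leq K$ and $j'$ is in the tail, it is $N+j-K-1\geq1$. If $j,j'\leq K$, it is $N+j-j'\geq0$. It vanishes only for $j'=j+N$, and that entry equals $1$ because the polynomials are monic.

Let $j,j'$ be odd. The power is $N-\nu(j)+\nu(j')$. If $j'$ is in the tail, this is at least $N$. Otherwise $\nu(j')\geq j'-1$ and $\nu(j)\leq j\leq j'+N-2$, so it is at least $1$.

\emph{The second operator.} It reverses parity, and the power is $L-k+\omega(j)-\omega(j')$. For $j$ odd and $j'$ even, this is at least $2L-3K-3>0$.

For $j$ even and $j'$ odd, it equals $\omega(j)-k+\nu(j')$. If $j'$ is in the tail, this is at least $2$. If $3\leq j'\leq K+1$, then \eqref{band} gives $\omega(j)\geq k-j'+1$, so it is at least $1$. If $j'=1$, then \eqref{band} forces $j=k$. The power is then zero, and the entry is $\langle H_k^2,1\rangle/k!=1$.
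\end{proof}

We now choose the modes which will store information. Given integers $n,D\geq1$, put
\begin{equation}\label{modes}
N_i=2\big((2D+1)^n+(2D+1)^{i-1}\big)\quad(1\leq i\leq n),\qquad K=DN_n,
\end{equation}
and $\sN=\operatorname{diag}(N_1,\dots,N_n)$. For a multi-index $\alpha$, write $\alpha\cdot N=\sum\alpha_iN_i$. Then
\begin{equation}\label{unique}
|\alpha|\leq D\ \text{ and }\ \alpha'\cdot N=\alpha\cdot N\quad\Longrightarrow\quad\alpha'=\alpha .
\end{equation}
Indeed, $N_n\leq2N_1$ gives $|\alpha'|\leq2D$. So the $\alpha_i'$, like the $\alpha_i$, are the last $n$ digits of $\alpha\cdot N/2$ in base $2D+1$.

Let $P=(P_1,\dots,P_n)$ and $Q(w,m)=\sum_{|\alpha|\leq D}Q_\alpha(m)w^\alpha$, where each $P_i$ and each $Q_\alpha$ is affine or belongs to $C_c^\infty(\R)$. With these data we associate the drift
\begin{equation}\label{beta}
\beta_\lambda(x,y)=\sum_{i=1}^n\lambda^{N_i}P_i(y/\eps)H^\lambda_{N_i-1}(x)
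+\sum_{|\alpha|\leq D}\frac{\alpha!\,\lambda^{L-\alpha\cdot N}}{(\alpha\cdot N)!}\,Q_\alpha(y/\eps)H^\lambda_{\alpha\cdot N}(x).
\end{equation}
It satisfies $\mathbf{(H_1)}$. All the displayed powers of $\lambda$ are positive. Hence $\beta_\lambda$ and its $x$-derivatives tend to zero as $\lambda\to0$, uniformly for $x\in\R$ and $y/\eps$ bounded.

Let $\mathcal Z\subset\cH$ be the closed span of the $H_j$ with $j\geq2$ and $j\notin\{N_1,\dots,N_n\}$.

\begin{proposition}\label{limit}
There is a change of variables $c\mapsto(w,m,\zeta)$ from $\{c_0=1\}$ onto $\R^n\times\R\times\mathcal Z$, polynomial with polynomial inverse and independent of $\lambda,P,Q$, with the following properties. We have $m=c_1$, and $1+mH_1$ is mapped to $(0,m,0)$. Equation \eqref{FP} with drift $\beta_\lambda$ becomes
\begin{equation}\label{limsys}
\dot w=-\sN w+P(m),\qquad \dot m=-m+Q(w,m)+R(w,m,\zeta),\qquad \dot\zeta=-\cN\zeta,
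\end{equation}
up to an error with values in $\R^{n+1}\times\cH_-$. This error and each of its derivatives tend to zero uniformly on bounded sets as $\lambda\to0$. The function $R$ is smooth, is independent of $\lambda$, involves finitely many coordinates, and vanishes for $\zeta=0$.
\end{proposition}

\begin{proof}
Put $m=c_1$. By Lemma \ref{scaling}, up to an error of the stated kind, the equation for $c$ is
\[
\dot c=-\cN c+\sum_iP_i(m)S_{N_i}c+\sum_{|\alpha|\leq D}\alpha!\,Q_\alpha(m)\,c_{\alpha\cdot N}H_1 .
\]
For this equation, the polynomial $C(\theta)=\sum_{j\text{ even},\,j\leq K}c_j\theta^j$ satisfies
\[
\dot C=-\theta\,\partial_\theta C+\Big(\sum_iP_i(m)\theta^{N_i}\Big)C\pmod{\theta^{K+1}} .
\]
Define the rescaled cumulants $\ell_2,\ell_4,\dots,\ell_K$ by $\log C=\sum\ell_j\theta^j$ modulo $\theta^{K+1}$. Since $c_0=1$, this is a polynomial change of finitely many coordinates, with polynomial inverse. Put $\ell_j=c_j$ for the other $j\geq2$. Then
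\[
\dot\ell_j=-j\ell_j+\sum_iP_i(m)1_{\{j=N_i\}},\qquad j\geq2 .
\]
Set $w_i=\ell_{N_i}$, and let $\zeta\in\mathcal Z$ have the remaining $\ell_j$ as coefficients. When $\zeta=0$, $C$ is the truncation of $\exp(\sum w_i\theta^{N_i})$. By \eqref{unique}, we then have $c_{\alpha\cdot N}=w^\alpha/\alpha!$ for $|\alpha|\leq D$. This proves \eqref{limsys}, with $R=\sum Q_\alpha(m)(\alpha!\,c_{\alpha\cdot N}-w^\alpha)$. The change of variables does not depend on $\lambda$, so it preserves the estimate of the error.
\end{proof}

\subsection{Reduction of the flow to a scalar differential equation}

For a function $f$ on $\R^n$, let $V_f(z)=(z_2,\dots,z_n,f(z))$. This is the vector field of a scalar equation of order $n$. Lemma \ref{takens} places $\Sigma$ inside such a system. We must also make $\Sigma$ attracting, while changing only the last component. For this we use a weighted Gramian, a device from linear stabilization \cite{Sle,Kom}.

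\begin{lemma}\label{stab}
Suppose that $(g,Fg,\dots,F^{n-1}g)$ is an embedding, and identify $\Sigma$ with its image. For every $q\geq1$ there is a smooth $f_1$ such that $V_{f_1}=F$ on $\Sigma$ and $V_{f_1}$ satisfies the hypotheses of Lemma \ref{fenichel}.
\end{lemma}

\begin{proof}
Let $f_0$ be a smooth extension of $F^ng$ to $\R^n$. Then $V_{f_0}=F$ on $\Sigma$. Let $\phi_t$ be the flow of $F$. By compactness, $\|D\phi_t\|\leq Ce^{\rho|t|}$ for some $\rho\geq0$. Fix $\rho'>q\rho$.

Call a row vector $\xi$ conormal at $p\in\Sigma$ if it annihilates $T_p\Sigma$. The adjoint equation $\dot\xi=-\xi\,DV_{f_0}(\phi_tp)$ preserves conormality. In components it reads
\[
\dot\xi_j=-\xi_{j-1}-\xi_n\,\partial_jf_0(\phi_tp),\qquad \xi_0:=0 .
\]
If $\xi_n$ vanishes on $[0,1]$, then so do $\xi_{n-1},\dots,\xi_1$. Therefore
\[
\Gamma_p(\xi,\xi)=\int_0^1e^{-2\rho' t}\xi_n(t)^2dt,\qquad \xi(0)=\xi,
\]
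defines a smooth scalar product on the conormal bundle. Along an adjoint solution,
\[
\tfrac{d}{dt}\Gamma(\xi,\xi)=2\rho'\Gamma(\xi,\xi)-\xi_n(t)^2+e^{-2\rho'}\xi_n(t+1)^2 .
\]
Let $k_p$ be the conormal vector such that $\Gamma_p(k_p,\xi)=-\xi_n$ for all conormal $\xi$. Let $\varpi$ be the nearest point projection onto $\Sigma$, and choose a smooth $f_1$ with
\[
f_1(z)=f_0(z)+k_{\varpi(z)}\cdot(z-\varpi(z))\quad\text{near }\Sigma .
\]
At $p\in\Sigma$ we have $f_1=f_0$ and $df_1=df_0+k_p$. The adjoint equation of $V_{f_1}$ thus has the extra term $-\xi_nk$, which adds $2\xi_n^2$ to the derivative of $\Gamma(\xi,\xi)$. Its conormal solutions satisfy $\frac{d}{dt}\Gamma(\xi,\xi)\geq2\rho'\Gamma(\xi,\xi)$, and hence $|\xi(0)|\leq Ce^{-\rho't}|\xi(t)|$ for $t\geq0$. By duality, this is the required bound on $\R^n/T\Sigma$.
\end{proof}

\subsection{Existence of an attracting manifold of laws}

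We can now state the main result.

\begin{theorem}\label{main}
Assume $\mathbf{(H_2)}$. There exist $b_0,b_1\in C_c^\infty(\R)$ with $\|b_0\|_{C^r}<\eta$, numbers $\tau,\eps>0$, a vector field $\widetilde F$ and a function $\widetilde g$ on $\Sigma$ with
\[
\|\widetilde F-F\|_{C^r}+\|\widetilde g-g\|_{C^r}<\eta,
\]
and a $C^r$ embedding $\iota:\Sigma\to L^2(\gamma)$ whose values are probability densities, such that the following holds. Let $\widetilde\phi$ be the flow of $\widetilde F$, and let $X$ solve \eqref{affine}.

i) If $X_0$ has density $\iota(p)$, then for all $t\geq0$, $X_t$ has density $\iota(\widetilde\phi_{\tau t}p)$ and $E(X_t)=\eps\,\widetilde g(\widetilde\phi_{\tau t}p)$.

ii) If the density of $X_0$ is close enough to $\iota(\Sigma)$ in $L^2(\gamma)$, then there is $p\in\Sigma$ such that the density $v_t$ of $X_t$ satisfies $\|v_t-\iota(\widetilde\phi_{\tau t}p)\|\to0$ exponentially fast.

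iii) Assertions i) and ii) remain true for every pair of $C_b^\infty$ coefficients close enough to $(b_0,b_1)$ in the supremum norm, with other $\widetilde F,\widetilde g,\iota$ subject to the same conditions.
\end{theorem}

\begin{proof}
By Lemma \ref{takens}, we may assume that $\Sigma$ is embedded in $\R^n$ as in Lemma \ref{stab}. In particular $g=z_1$ on $\Sigma$. Take $q=r+1$ and the corresponding $f_1$. Choose $\varrho$ such that $\Sigma\subset U':=\{|z|<\varrho-1\}$, and let $U$ be given by Lemma \ref{fenichel} for $V_{f_1}$. Fix $d\in(0,1)$ such that $U$ contains the $2d$-neighborhood of $\Sigma$.

Let $f$ be a polynomial, as close to $f_1$ in $C^q(U')$ as will be needed. Let $D\geq1$ bound its degree, and define $N_i$ and $K$ by \eqref{modes}. The remaining parameters are chosen in the order
\begin{equation}\label{order}
\tau,\quad\delta_1,\quad\kappa,\quad\delta_2,\quad\lambda .
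\end{equation}
Here $\kappa\geq1$ is arbitrary, a freedom which we keep for Section 4. Each of the others lies in $(0,1)$ and is small in terms of the preceding choices.

\smallskip
\textbf{Step 1}: Choice of the coefficients.

\noindent Write $\pi(\theta)=\prod_i(1+\theta/N_i)=\sum_{j=0}^n\pi_j\theta^j$, so that $\pi_0=1$. The polynomials $\pi(\theta)/(\theta+N_i)=\sum_{j<n}\pi_{ij}\theta^j$ form a basis of the polynomials of degree less than $n$. Hence
\[
w=Bz,\qquad (Bz)_i=\sum_{j<n}\pi_{ij}\tau^jz_{j+1},
\]
is a linear change of variables. Put
\[
\Phi(z)=\sum_{j<n}\pi_j\tau^jz_{j+1}+\pi_n\tau^nf(z),\qquad \Delta=m-\Phi(z).
\]
Let $\mathbf 1=(1,\dots,1)$ and $\mathbf e=(0,\dots,0,1)$. The equation $\dot w=-\sN w+m\mathbf 1$ is equivalent to
\begin{equation}\label{companion}
\dot z=\tau V_f(z)+\frac{\Delta}{\pi_n\tau^{n-1}}\,\mathbf e .
\end{equation}
Indeed, \eqref{companion} says that $\tau^jz_{j+1}=\partial_t^jz_1$ for $j<n$ and that $\pi(\partial_t)z_1=m$. This gives $(\partial_t+N_i)w_i=m$, and $B$ is invertible.

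We apply Proposition \ref{limit} with
\begin{equation}\label{PQ}
P(m)=m\mathbf 1,\qquad
Q(w,m)=m+\nabla\Phi(z)\cdot B^{-1}(-\sN w+m\mathbf 1)-\kappa\big(m-\Phi(z)\big),
\end{equation}
where $z=B^{-1}w$. Both are affine in $m$, and $Q$ has degree at most $D$ in $w$. Therefore $\beta_\lambda(x,y)=b_0(x)+b_1(x)y$ with $b_0,b_1\in C_c^\infty(\R)$, and $b_0=\beta_\lambda(\cdot,0)\to0$ in $C^r$. System \eqref{limsys} now consists of \eqref{companion} and
\[
\dot\Delta=-\kappa\Delta+R,\qquad\dot\zeta=-\cN\zeta .
\]

\textbf{Step 2}: Reduction to $\R^n$.

\noindent Put $s=(\Delta/\delta_1,\zeta/\delta_2)\in S:=\R\times\mathcal Z$ and $A=\operatorname{diag}(\kappa,\cN)$. In the coordinates $(z,s)$, the exact equation \eqref{FP} reads
\begin{equation}\label{normal}
\dot z=\tau V_f(z)+\cR_1(z,s),\qquad\dot s=-As+\cR_2(z,s).
\end{equation}
On $\{|z|\leq\varrho+1,\ \|s\|\leq2\}$, with $\cR_2$ measured in $S_-$, we have as $\lambda\to0$
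\[
\|\cR_1\|_{C^{q+1}}\leq C(\tau)\,\delta_1+o(1),\qquad
\|\cR_2\|_{C^{q+1}}\leq C(\tau,\kappa)\,\delta_2/\delta_1+o(1).
\]
The second bound uses that $R$ vanishes for $\zeta=0$. With the order \eqref{order}, both norms can be made arbitrarily small compared with $\tau$.

Multiply $V_f$ by a fixed smooth cutoff in $z$, and $\cR_1,\cR_2$ by fixed smooth cutoffs in $z$ and $\|s\|^2$. We take them supported in the above set and equal to one on
\[
\mathcal B=\{|z|\leq\varrho,\ \|s\|\leq1\}.
\]
For small $\tau$, Lemma \ref{center} applies to the truncated system. It gives a graph $\psi=(\psi_1,\psi_2)$ with $\|\psi\|_{C^q}\leq C_0$ and $\|\psi\|_{C^0}<\frac12$. The motion on this graph is $\dot z=\tau\widehat V(z)$, where
\[
\widehat V(z)=V_f(z)+\tau^{-1}\cR_1(z,\psi(z))\quad\text{on }U'.
\]
The field $\widehat V$ is as close to $V_{f_1}$ in $C^q(U')$ as we wish. We may also assume that $\tau\widehat V$ has Lipschitz constant at most $\frac14$ on $\R^n$. Denote its flow by $\widehat\phi_t$.

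\smallskip
\textbf{Step 3}: The invariant manifold.

\noindent Let $\jmath$ be the embedding given by Lemma \ref{fenichel} for $\widehat V$. We may assume that $|\jmath(p)-p|<d$ on $\Sigma$. Let $\iota(p)\in\cH$ be the point with coordinates $(\jmath(p),\psi(\jmath(p)))$, and put
\[
\widetilde F=\jmath^*\widehat V,\qquad\widetilde g=(\Phi+\delta_1\psi_1)\circ\jmath .
\]
As $\tau\to0$, $\Phi$ tends to $z_1$ in $C^q(U')$. Since $q=r+1$, the pair $(\widetilde F,\widetilde g)$ is as close to $(F,g)$ in $C^r$ as we wish.

The curves $t\mapsto\iota(\widetilde\phi_{\tau t}p)$ stay in $\mathcal B$. So they are bounded solutions of \eqref{FP} on $\R$, with mean $\eps\,\widetilde g(\widetilde\phi_{\tau t}p)$. On $\mathcal B$ we have
\begin{equation}\label{mstar}
|m|<m^*:=2+\max_{|z|\leq\varrho}|\Phi(z)|,
\end{equation}
and $|\beta_\lambda(x,y)|\leq\frac14$ for $|y|\leq\eps m^*$ when $\lambda$ is small. By Lemma \ref{law}, each $\iota(p)$ is a probability density, and i) holds.

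\smallskip
\textbf{Step 4}: Attraction and stability.

\noindent Consider a solution of the truncated system starting in the open set
\[
\cO=\{\operatorname{dist}(z,\Sigma)<d,\ \|s\|<\tfrac12\}\supset\iota(\Sigma).
\]
Variation of constants gives $\|s_t\|\leq\frac12+C\|\cR_2\|_{C^0}<1$. By Lemma \ref{center},
\[
|\dot z_t-\tau\widehat V(z_t)|\leq C\|\cR_1\|_{C^1}e^{-t/2}.
\]
For $t'\geq t$, the derivative of $\widehat\phi_{t-t'}(z_{t'})$ with respect to $t'$ is therefore at most $C\|\cR_1\|_{C^1}e^{(t'-t)/4-t'/2}$. Hence $z^\infty=\lim_{t'\to\infty}\widehat\phi_{-t'}(z_{t'})$ exists. The limit is uniform on $\cO$, so $z^\infty$ depends continuously on the initial point. Moreover,
\[
|z_t-\widehat\phi_t(z^\infty)|\leq C\|\cR_1\|_{C^1}e^{-t/2}<d .
\]
Thus $z^\infty\in U$, its forward orbit stays in $U'$, and $(z_t,s_t)$ stays in $\mathcal B$. In particular, it solves the original equation.

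Compose $z^\infty$ with the retraction of Lemma \ref{fenichel} and with $\jmath^{-1}$. We obtain a continuous map $\Theta:\cO\to\Sigma$ such that
\begin{equation}\label{phase}
\Theta\circ\iota=\mathrm{id},\qquad\|v_t-\iota(\widetilde\phi_{\tau t}\Theta(v_0))\|\to0\ \text{ exponentially fast for }v_0\in\cO .
\end{equation}
Together with Lemma \ref{law}, this proves ii).

Finally, fix all the parameters, and change $b_0,b_1$ by $C_b^\infty$ functions of small supremum norm. The operators $\partial^*b_i:\cH\to\cH_-$ change little in norm. So $\cR_1$ and $\cR_2$ change little in $C^{q+1}$ on bounded sets, and $|\beta|\leq\frac12$ still holds for $|y|\leq\eps m^*$. Steps 2--4 apply again, which proves iii).
\end{proof}

\begin{corollary}\label{anosov}
For every $k\geq3$ there is a nonempty set of pairs $(b_0,b_1)\in C_b^\infty(\R)^2$, open for the supremum norm, for which the flow of laws of \eqref{affine} has a locally attracting invariant closed manifold of dimension $k$, on which it is a transitive Anosov flow. On this manifold, periodic solutions are dense and the topological entropy is positive.
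\end{corollary}

\begin{proof}
Take for $F$ the suspension of a hyperbolic automorphism of the torus of dimension $k-1$. Every $C^1$-close vector field is Anosov and orbit equivalent to $F$, and so has the stated properties \cite{FH}. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
The perturbation of $F$ cannot be avoided in general. A stationary law of \eqref{MFSDE} with mean $y$ is the unique invariant law of the diffusion with drift $-x+\beta(x,y)$. Stationary laws are thus determined by their means. An exact realization of $F=0$ would give a continuous injection of $\Sigma$ into $\R$, which is impossible.
\end{remark}

\section{The relaxed control problem}

In this section the initial state is deterministic, as in \cite{BMM}, and the mean appears in the cost only. We first identify the optimal relaxed control. We then show how a Dirac mass can be brought to a prescribed orbit of the attracting manifold, using time-independent coefficients.

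\subsection{The optimal relaxed control}

Let $\mathbb A=[-1,1]$. A relaxed control is a progressively measurable process $(\mu_t)$ of probability measures on $\mathbb A$. In \cite{BMM}, the associated state is driven by an orthogonal continuous martingale measure with intensity $\mu_t(da)dt$. When the diffusion coefficient is constant, only the total mass of this martingale measure is involved, and it is a Brownian motion. We consider the state equation and the cost
\begin{gather}
dX_t=\Big(-X_t+\int_{\mathbb A}a\,\mu_t(da)\Big)dt+\sqrt2\,dW_t,\qquad X_0=1,\label{state}\\
J_T(\mu)=E\int_0^T\!\!\int_{\mathbb A}\big(a-\beta(X_t,E(X_t))\big)^2\mu_t(da)\,dt .\label{cost}
\end{gather}

\begin{proposition}\label{optimal}
Assume $\mathbf{(H_1)}$ and $|\beta|\leq1$, and let $X$ solve \eqref{MFSDE} with $X_0=1$. For every $T>0$, the unique optimal relaxed control, up to $dt\otimes dP$-null sets, is the strict control $u_t=\beta(X_t,E(X_t))$.
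\end{proposition}

\begin{proof}
This control has cost zero. A relaxed control with cost zero is almost everywhere the Dirac mass at the value of $\beta$ along its own state. That state then solves \eqref{MFSDE}, and so it equals $X$.
\end{proof}

The optimal state does not depend on the horizon, so we may study it as $t\to\infty$.

\subsection{Optimal states with prescribed asymptotics}

\begin{theorem}\label{control}
Assume $\mathbf{(H_2)}$. The objects $\widetilde F,\widetilde g,\iota,\tau,\eps$ of Theorem \ref{main} can be chosen so that the following holds. For every $p\in\Sigma$ there is $\beta\in C_c^\infty(\R^2)$, satisfying $\mathbf{(H_1)}$ and $|\beta|\leq1$, such that the optimal state $X$ of \eqref{state}--\eqref{cost} and its density $v_t$ satisfy
\[
\|v_t-\iota(\widetilde\phi_{\tau t}p)\|_{L^2(\gamma)}+\big|E(X_t)-\eps\,\widetilde g(\widetilde\phi_{\tau t}p)\big|\longrightarrow0
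\]
exponentially fast as $t\to\infty$.
\end{theorem}

Before the proof, we draw a consequence.

\begin{corollary}\label{chaos}
For every $k\geq3$ there is such a $\beta$ for which the optimal state has both of the following properties.

i) The limit points of its law as $t\to\infty$ form a closed manifold of dimension $k$, on which the optimal feedback induces a transitive Anosov flow.

ii) The averages $\frac1T\int_0^TE(X_t)dt$ have no limit as $T\to\infty$.
\end{corollary}

\begin{proof}
Take $F$ as in Corollary \ref{anosov}. Let $g$ be equal to $0$ near one periodic orbit and to $1$ near another. For small $\eta$, the field $\widetilde F$ is transitive Anosov. It has one periodic orbit on which $\widetilde g<\frac13$ and another on which $\widetilde g>\frac23$. The stable manifold of each of these orbits is dense \cite{FH}.

Consequently, for each integer $j$, the points $p$ such that $\frac1T\int_0^T\widetilde g(\widetilde\phi_tp)dt<\frac13$ for some $T>j$ form an open dense set. The same is true with ``$>\frac23$''. The points whose $\omega$-limit set is $\Sigma$ form a residual set. By Baire's theorem, some $p$ belongs to all these sets. Apply Theorem \ref{control} to this $p$. The limit set of the optimal law is then $\iota(\Sigma)$. By continuity of the semiflow of \eqref{FP}, the motion on this set is $\iota(p')\mapsto\iota(\widetilde\phi_{\tau t}p')$.
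\end{proof}

The proof of Theorem \ref{control} rests on the next lemma. We keep the notation of the proof of Theorem \ref{main}.

\begin{lemma}\label{entrance}
The parameters $\kappa,\delta_2,\lambda$ in \eqref{order} can be chosen so that there are a time $t^*$ and drifts $\beta^p\in C_c^\infty(\R^2)$, $p\in\Sigma$, with the following properties.

i) $\beta^p$ satisfies $\mathbf{(H_1)}$, $|\beta^p|\leq1$, and $\beta^p(x,y)=b_0(x)+b_1(x)y$ for $|y|\leq\eps m^*$.

ii) At time $t^*$, the solution of \eqref{MFSDE} with drift $\beta^p$ and $X_0=1$ has a density $\Xi(p)\in\cH$. It depends continuously on $p$, and its coordinates satisfy $|z-p|<d$ and $\|s\|<\frac12$.
\end{lemma}

\begin{proof}
Note that $B$, $\Phi$, $m^*$ and $\delta_1$ do not depend on $\kappa$. Choose nonnegative smooth functions $\chi_1,\chi_2,\chi_3$ such that
\begin{itemize}
\item $\chi_1=1$ on $[-m^*,m^*]$, and $\chi_1$ is supported in $[-m^*-1,m^*+1]$;
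\item $\chi_1+\chi_2=1$ on $[m^*,m^*+2]$, and $\chi_2$ is supported in $[m^*,m^*+3]$;
\item $\int\chi_3=1$, and $\chi_3$ is supported in $[m^*+1,m^*+2]$.
\end{itemize}
Define $\beta^p$ by \eqref{beta}, with the data \eqref{PQ} replaced by
\[
P^p(m)=\chi_1(m)m\mathbf 1+\kappa\chi_3(m)Bp,\qquad Q^*(w,m)=\chi_1(m)Q(w,m)-\kappa\chi_2(m).
\]
For any fixed $\kappa$, i) holds when $\lambda$ is small.

Put $\bar m=m^*+3$. We first follow the limit system \eqref{limsys} from $(0,\bar m,0)$. The component $\zeta$ remains zero. As long as $m\geq m^*+2$, we have $w=0$ and $\dot m=-m-\kappa\chi_2(m)<0$. So $(w,m)$ reaches $(0,m^*+2)$ at a time $t_0$ independent of $p$. In the fast time $\kappa(t-t_0)$, the equations converge locally in $C^1$, as $\kappa\to\infty$, to
\[
w'=\chi_3(m)Bp,\qquad m'=-\chi_2(m)-\chi_1(m)\big(m-\Phi(B^{-1}w)\big).
\]
Here $m$ crosses $[m^*+1,m^*+2]$ at unit speed, while $w$ moves from $0$ to $Bp$. After that $w$ is constant. Since $m^*-\Phi(p)\geq2$, $m$ crosses $[m^*,m^*+1]$ at speed at least one. It then solves $m'=-(m-\Phi(p))$. Thus $(w,m)\to(Bp,\Phi(p))$, uniformly in $p$. Fix a large fast time, and then a large $\kappa$. We obtain a time $t_1$, independent of $p$, at which the solution of \eqref{limsys} satisfies
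\begin{equation}\label{landing}
|z-p|<d/2,\qquad|\Delta|<\delta_1/4,\qquad\zeta=0 .
\end{equation}
Now fix $\delta_2$ as in Theorem \ref{main}.

We turn to the MFSDE. The drift $\beta^p$ vanishes for $y\geq\eps\bar m$. So $X$ is an Ornstein--Uhlenbeck process, with mean $e^{-t}$, up to the time $t_\lambda=\log(1/(\eps\bar m))$. By Mehler's formula, its density at that time is
\[
\sum_{j\geq0}(\eps\bar m)^j\frac{H_j(1)}{j!}H_j=1+\eps\bar mH_1+O(\eps^2)\quad\text{in }\cH .
\]
Since $\|\Lambda^{-1}\|=\eps^{-1}$, the rescaled state is $1+\bar mH_1+O(\eps)$. Its coordinates $(w,m,\zeta)$ tend to $(0,\bar m,0)$ as $\lambda\to0$. The error in Proposition \ref{limit} tends to zero uniformly in $p$, because it is affine in $p$. Continuous dependence over an interval of length $t_1$, together with \eqref{landing}, now gives ii) for small $\lambda$, with $t^*=t_\lambda+t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
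In the coordinates $(z,s)$, both $\Xi(p)$ and $\iota(p)$ belong to the convex set $\{|z-p|<d,\ \|s\|<\frac12\}\subset\cO$. Hence $\Xi$ and $\iota$ are homotopic as maps into $\cO$. By \eqref{phase}, $\Theta\circ\Xi$ is homotopic to the identity of $\Sigma$. Its degree modulo two equals one, so it is onto.

Given $p$, choose $p'$ with $\Theta(\Xi(p'))=\widetilde\phi_{\tau t^*}p$, and take $\beta=\beta^{p'}$. The solution of \eqref{FP} with the affine drift, started at $\Xi(p')$, stays in $\mathcal B$. By \eqref{mstar} and Lemma \ref{entrance} i), it also solves \eqref{FP} with drift $\beta$. By Lemma \ref{law} and Proposition \ref{optimal}, it is the density of the optimal state after time $t^*$. The convergence of the density follows from \eqref{phase}. That of the mean follows by taking the scalar product with $H_1$.
\end{proof}

\begin{remark}
The attractors of Corollary \ref{anosov} persist under perturbations of the drift. We do not claim that the behavior in Corollary \ref{chaos} persists under general perturbations of the cost, since Proposition \ref{optimal} uses its special form.
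\end{remark}

\end{document}
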